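\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Dir}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}


\begin{document}
\title{Adding colours to the Glauber dynamics for the ferromagnetic Potts model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask whether increasing the number $q\geq 2$ of colours can slow down the Glauber dynamics for the zero-field ferromagnetic Potts model at a fixed temperature. For every class of bounded-degree graphs that is closed under taking induced subgraphs, we show that polynomial mixing with $q$ colours implies polynomial mixing with more colours, and likewise for a spectral gap of optimal order. Each of these properties therefore has a threshold in $q$. For an arbitrary sequence of bounded-degree graphs, we show that a mixing time which is exponential in the number of vertices stays exponential when colours are removed or the temperature is lowered. These statements about colours can fail in an external field. The main tool is a sharp variance inequality for increasing functions of one colour class, valid on every finite graph and at every temperature.
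\end{abstract}

\section{Introduction}

The ferromagnetic Potts model is a random colouring of a graph with $q$ colours in which every monochromatic edge is rewarded by a factor $\lambda>1$. The Glauber dynamics samples from the model by repeatedly recolouring one vertex. A large value of $\lambda$ favours monochromatic regions, which the dynamics finds hard to alter, while a large value of $q$ favours disorder.

\medskip
\noindent
{\bf Counting colours.}\
Bordewich, Greenhill and Patel~\cite{BGP} studied this competition on graphs of maximum degree $\Delta$. Up to constant factors and an arbitrarily small loss in the exponent, they proved rapid mixing when $q>\lambda^{\Delta-1}$, and slow mixing on random regular graphs of degree $\Delta\geq 3$ when $q<\lambda^{\Delta-1-1/(\Delta-1)}$. One of their intermediate estimates deteriorates as $q$ grows. They note that this is contrary to what one expects of the mixing time, and handle large $q$ by a separate argument~\cite[Section~2.5]{BGP}.

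This leaves a basic question. \emph{Is there a threshold between the two bounds at all? In other words, can extra colours destroy rapid mixing?}

\medskip
\noindent
{\bf Monotonicity.}\
There are reasons for caution. Adding colours can turn a continuous phase transition into a discontinuous one, and so create metastable states. For the Swendsen--Wang dynamics this does destroy rapid mixing: that chain is rapid on all graphs when $q=2$~\cite{GJ}, but exponentially slow on random regular graphs for $q\geq 3$ and suitable $\lambda$~\cite{CGGRSV}. Moreover, the monotone coupling that is available for the Ising model has no direct counterpart for the Glauber dynamics with $q\geq 3$. We show that the threshold nevertheless exists for every bounded-degree class that is closed under taking induced subgraphs.

\subsection{Definitions}

Graphs are finite and simple. Throughout, $G=(V,E)$ has $n$ vertices, $m$ edges and maximum degree at most $\Delta$, where $\Delta\geq 2$. The \emph{activity} is $\lambda>1$, and we put
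\[ \Lambda=\lambda^\Delta, \qquad p=1-\lambda^{-1}. \]
Note that $\Delta(\lambda-1)\leq\Lambda$. For an integer $q\geq 2$, the \emph{Gibbs distribution} on $[q]^V$ is $\pi(\sigma)\propto\lambda^{\mu(\sigma)}$, where $\mu(\sigma)$ counts monochromatic edges. A step of the \emph{Glauber dynamics} picks a uniformly random vertex $v$ and gives it colour $c$ with probability proportional to $\lambda^{n(\sigma,v,c)}$, where $n(\sigma,v,c)$ counts the neighbours of $v$ of colour $c$. The \emph{mixing time} $\tau(G,\lambda,q)$ is the number of steps needed to come within total variation distance $1/4$ of $\pi$ from every initial state.

For a random vector $X=(X_i)$ and a real function $F$ of $X$, define the Dirichlet form
\[ \Dir_X(F)=\sum_i \E\Var(F\mid X_j,\ j\neq i). \]
Let $\rho=\rho(G,\lambda,q)$ be the least constant such that $\Var f\leq\rho\,\Dir_\sigma(f)$ for all functions $f$ of $\sigma\sim\pi$. Functions of a single vertex show that $\rho\geq1$. The Glauber dynamics has no negative eigenvalues and its spectral gap is $1/(n\rho)$. Hence, by~\cite[Theorems~12.4 and~12.5]{LP},
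\begin{equation}\label{eq:mix}
 (n\rho-1)\log 2\ \leq\ \tau(G,\lambda,q)\ \leq\ \lceil n\rho\log(4q^n\lambda^m)\rceil .
\end{equation}
On a class of graphs, the dynamics \emph{mixes rapidly} if $\tau$ is bounded by a polynomial in $n$, and has an \emph{optimal gap} if $\rho$ is bounded. A class is \emph{hereditary} if it is closed under taking induced subgraphs.

\subsection{Results}

Our first theorem bounds the cost of adding colours.

\begin{theorem}\label{th:main1}
For every $\Delta\geq2$ and $\lambda>1$ there is a constant $C$ with the following property. Let $G$ have $n$ vertices and maximum degree at most $\Delta$, let $q\geq2$, and suppose that $\rho(H,\lambda,q)\leq R$ for every induced subgraph $H$ of $G$. Then
\begin{enumerate}
\item[{\rm (i)}] $\rho(G,\lambda,Q)\leq C\,n\,R^2$ for every integer $Q\geq q$;
\item[{\rm (ii)}] $\rho(G,\lambda,q+1)\leq C\,R^3$.
\end{enumerate}
If the hypothesis holds for all subgraphs $H$, then the bound in {\rm (i)} also holds for $\rho(G,\lambda',Q)$ whenever $1<\lambda'\leq\lambda$.
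\end{theorem}

Part (i) is uniform in the number of added colours, while part (ii) is uniform in the size of the graph. They give two thresholds.

\begin{corollary}\label{co:threshold}
Let $\mathcal G$ be a hereditary class of graphs of maximum degree at most $\Delta$, and let $\lambda>1$. There are integers $2\leq q_1\leq q_2\leq\lceil\Delta\lambda^\Delta\rceil+1$ such that, for every $q\geq2$, the $q$-state Glauber dynamics at activity $\lambda$
\begin{enumerate}
\item[{\rm (i)}] mixes rapidly on $\mathcal G$ if and only if $q\geq q_1$;
\item[{\rm (ii)}] has an optimal gap on $\mathcal G$ if and only if $q\geq q_2$.
\end{enumerate}
If $\mathcal G$ is closed under taking all subgraphs, then $q_1$ is nondecreasing in $\lambda$.
\end{corollary}

The corollary applies to all graphs of maximum degree at most $\Delta$, to those among them that are planar or have girth at least a given value, and to the finite subgraphs of $\mathbb Z^d$. On any such class, a proof of rapid mixing for the Ising model is a proof for every $q$. For example, the theorem of Mossel and Sly~\cite{MS} gives $q_2=2$ whenever $\Delta\geq 3$ and $\lambda<\Delta/(\Delta-2)$.

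On the exponential scale we need no hypothesis about subgraphs.

\begin{theorem}\label{th:main2}
Fix $\Delta\geq 2$, activities $1<\lambda'\leq\lambda$ and integers $Q\geq q\geq2$. For infinitely many $n$, let $G_n$ be an $n$-vertex graph of maximum degree at most $\Delta$, and let $H_n$ be a subgraph of $G_n$.
\begin{enumerate}
\item[{\rm (i)}] If $\tau(G_n,\lambda,q)=e^{o(n)}$, then $\tau(H_n,\lambda',Q)=e^{o(n)}$.
\item[{\rm (ii)}] If $\tau(H_n,\lambda',Q)=e^{\Omega(n)}$, then $\tau(G_n,\lambda,q)=e^{\Omega(n)}$.
\end{enumerate}
\end{theorem}

Taking $H_n=G_n$ and $\lambda'=\lambda$, we see that on any sequence of bounded-degree graphs, the values of $q$ with mixing time $e^{\Omega(n)}$ form an initial segment of $\{2,3,\ldots\}$.

The symmetry between the colours is essential. In the model with \emph{external field} $z$, the weight of a configuration is multiplied by $z$ for each vertex of one distinguished colour, and the Glauber dynamics is modified accordingly.

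\begin{proposition}\label{pr:field}
There are $\lambda>1$, $z>1$ and $q_0\geq3$ such that the Glauber dynamics with activity $\lambda$ and field $z$ behaves as follows. If $q=2$ or $q$ is sufficiently large, it mixes in $O(n\log n)$ steps on all graphs of maximum degree at most $3$. If $q=q_0$, it needs at least $2^{n-2}$ steps on infinitely many cubic graphs.
\end{proposition}

Both theorems rest on a variance inequality in the random-cluster representation (Theorem~\ref{th:var}), proved in Section~\ref{se:var}. It implies that, up to a polynomial, the only obstruction to mixing is the cost of recolouring clusters (Proposition~\ref{pr:reduce}). The cost of changing their shapes need not be estimated separately. A cluster can be recoloured using only a subset of the colours, and this yields Theorem~\ref{th:main1} in Section~\ref{se:rapid}. Theorem~\ref{th:main2} is proved in Section~\ref{se:slow}, and Proposition~\ref{pr:field} in the appendix.

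\subsection{Comparison with related results}

On some special graphs, the dependence on $q$ can be read off from an explicit transition point. This is so for the complete graph~\cite{CDLLPS} and the square grid (see~\cite{GL}). It is also so for random regular graphs, where mixing is slow beyond the tree uniqueness threshold~\cite{CGGRSV} and, by recent work of Blanca, Gheissari, Park and Zhang~\cite{BGPZ}, rapid before it. Our results do not locate a transition, but they do not require it to be known. We are not aware of an earlier theorem that transfers rapid or slow mixing of the Glauber dynamics between different values of $q$ on general bounded-degree graphs. Monotonicity in the temperature for the Ising model is a separate question, which appears among the problems in~\cite{LP}; Nacu~\cite{Nacu} proved it for the cycle.

Our comparisons involve a loss, and we do not claim that $\tau$ or $\rho$ is exactly monotone. We also do not know whether rapid mixing is preserved by adding colours on classes that are not hereditary. There Theorem~\ref{th:main2} gives only a subexponential bound.

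Several ingredients come from earlier work. Positive correlations for one colour class were proved by H\"aggstr\"om~\cite{Hag}, and orders like the one in Section~\ref{se:var} appear in~\cite{BHK}. For functions of the colour class alone, the comparison (\ref{eq:explore}) is essentially Lemma~2 of Kahn and Weininger~\cite{KW}. The variance inequality that we derive from it appears to be new. The use of an increasing eigenfunction follows~\cite{Nacu}. Updating a subset of the colours is the idea behind the Chayes--Machta dynamics~\cite{CM}, and the sprinkling by which we change the activity is used in~\cite{BGPZ}. Other sources are given where they are used.

\section{A variance inequality}\label{se:var}

We first recall the random-cluster representation. We then show that the open edges together with one colour class form a monotone system, and prove the inequality.

\subsection{The random-cluster representation}

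The \emph{joint measure} of Edwards and Sokal~\cite{ES} is $\Prob(\sigma,\omega)\propto(\lambda-1)^{|\omega|}$, on pairs in which $\sigma\in[q]^V$ and $\omega\subseteq E$ consists of monochromatic edges. The edges of $\omega$ are \emph{open}, and the components of $(V,\omega)$ are \emph{clusters}. The law of $\sigma$ is $\pi$. Given $\sigma$, monochromatic edges are open independently with probability $p$. Given $\omega$, the clusters have independent uniform colours. The law $\phi$ of $\omega$ is the random-cluster measure, under which decreasing events are positively correlated (the FKG inequality). See~\cite{Grim} for these facts.

We regard a set of vertices or edges as its indicator vector. Write $\sigma^{v,c}$ for the result of giving colour $c$ to the whole cluster of $v$. Then
\begin{align}
\Dir_{\sigma,\omega}(F)={}&\frac1\lambda\,\E\sum_{e\in\omega}\big(F(\sigma,\omega)-F(\sigma,\omega-e)\big)^2\notag\\
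&+\frac1{2q}\,\E\sum_{v\text{ isolated in }\omega}\ \sum_{c\in[q]}\big(F(\sigma,\omega)-F(\sigma^{v,c},\omega)\big)^2.\label{eq:form}
\end{align}
We measure the cost of recolouring clusters by $\kappa=\kappa(G,\lambda,q)$, the least constant such that
\[ \E\Var(F\mid\omega)\leq\kappa\,\Dir_{\sigma,\omega}(F)\qquad\text{for all }F=F(\sigma,\omega). \]

Four standard facts will be used repeatedly.
\begin{itemize}
\item[(F1)] Extra conditioning cannot increase an expected conditional variance. In particular, if we condition on a random variable $\xi$ and compute the Dirichlet form of $F$ under the conditional law of $X$, then its average over $\xi$ is at most $\Dir_X(F)$.
\item[(F2)] If $X$ has independent coordinates, then $\Var F\leq\Dir_X(F)$ (the Efron--Stein inequality).
\item[(F3)] If $\Prob(X=x)\geq a$, then $\E(F-F(x))^2\leq(2/a)\Var F$.
\item[(F4)] If $X$ has binary coordinates, then $\Dir_X(F)$ is at most the sum of $\min\{\Prob(x),\Prob(y)\}\,(F(x)-F(y))^2$ over unordered pairs $x,y$ that differ in one coordinate.
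\end{itemize}

\subsection{One colour class}

Call the last colour \emph{red}, and let $A$ be the set of red vertices. A pair $(A,\omega)$, with $A$ a union of clusters, has probability proportional to
\[ (\lambda-1)^{|\omega|}\,(q-1)^{\#\{\text{non-red clusters}\}}. \]
An open edge is red or non-red according to its cluster. Write $(A,\omega)\preceq(A',\omega')$ if
\begin{itemize}
\item $A\subseteq A'$;
\item every red open edge of $(A,\omega)$ belongs to $\omega'$;
\item every non-red open edge of $(A',\omega')$ belongs to $\omega$.
\end{itemize}
Functions of $(A,\omega)$ are called \emph{increasing} with respect to this partial order. To \emph{update} a coordinate of $(A,\omega)$ is to resample it conditionally on all the others.

\begin{lemma}\label{le:mono}
If $(A,\omega)\preceq(A',\omega')$, then the updates of any given coordinate in the two states can be coupled so as to preserve the order.
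\end{lemma}

\begin{proof}
Consider an edge $e$. It stays closed if exactly one endpoint is red. It is opened with probability $p$ if both endpoints are red, or if both are non-red and they are joined by an open path avoiding $e$. Otherwise it is opened with probability $(\lambda-1)/(\lambda+q-2)\leq p$. Use the same uniform random variable in both states. If both endpoints lie in $A$, the two probabilities equal $p$. If both lie outside $A'$, then any path joining them in $\omega'-e$ is non-red and so lies in $\omega-e$. In that case the first state has the larger probability. The order is therefore preserved.

Now consider a vertex $v$. It is made red with probability $1/q$ if it is isolated, and is unchanged otherwise. If $v$ is isolated in both states, make the same choice in both. If it is isolated only in $\omega$, then it meets an edge of $\omega'\setminus\omega$. This edge must be red, so $v$ stays in $A'$. If it is isolated only in $\omega'$, then it meets an edge of $\omega\setminus\omega'$. This edge must be non-red, so $v$ stays outside $A$. In every case $A\subseteq A'$ is preserved.
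\end{proof}

The next theorem needs no bound on the degrees.

\begin{theorem}\label{th:var}
For every finite graph, every $\lambda>1$, every $q\geq2$ and every increasing function $F$ of $(A,\omega)$,
\[ \Var F\leq q\ \E\Var(F\mid\omega). \]
\end{theorem}

In particular, in equilibrium, the values of an increasing function of $A$ before and after one Swendsen--Wang step have correlation at most $1-1/q$. The constant $q$ is best possible: take a single edge, let $-F$ indicate that it is open and non-red, and let $\lambda\to1$.

\begin{proof}
We use induction on the number of vertices, the case of no vertices being trivial. Fix a vertex $v$, let $\mathcal C$ be its cluster (including its open edges), and let $b$ indicate that $v$ is red. Then $b$ is independent of $\omega$ and has mean $r=1/q\leq1/2$. Define two functions of $\mathcal C$ by
\[ X=\E(F\mid\mathcal C,\,b=1),\qquad Y=\E(F\mid\mathcal C,\,b=0). \]
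We claim that $\Cov(X,Y)\leq0$.

Reveal $\mathcal C$ one edge at a time. At each step, query the first unqueried edge that has an endpoint already known to be in $\mathcal C$. Let $\mathcal H_j$ be the history after $j$ steps, which we keep constant once $\mathcal C$ is known. Since $b$ is independent of $\omega$, the Doob martingales of $X$ and $Y$ are
\[ X_j=\E(F\mid\mathcal H_j,\,b=1),\qquad Y_j=\E(F\mid\mathcal H_j,\,b=0). \]
If $e$ is the next edge to be queried, then
\begin{equation}\label{eq:explore}
\begin{aligned}
\E(F\mid\mathcal H_j,\,b=1,\,e\in\omega)&\geq\E(F\mid\mathcal H_j,\,b=1,\,e\notin\omega),\\
\E(F\mid\mathcal H_j,\,b=0,\,e\in\omega)&\leq\E(F\mid\mathcal H_j,\,b=0,\,e\notin\omega).
\end{aligned}
\end{equation}
To see this, fix the value of $b$. Take a state consistent with $\mathcal H_j$ and $b$ in which $e$ is open, and obtain a second state by closing $e$. The first state is the larger if $b=1$ and the smaller if $b=0$. Freeze $b$, $e$ and the queried edges, and repeatedly update a random unfrozen coordinate in both states, using Lemma~\ref{le:mono}. Each chain is irreducible on the states with its frozen values. Indeed, all unfrozen edges can be closed, and then every vertex not joined to $v$ by frozen edges is isolated. The chains thus converge to the two conditional laws while staying ordered, which proves (\ref{eq:explore}).

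By (\ref{eq:explore}), we always have $(X_{j+1}-X_j)(Y_{j+1}-Y_j)\leq0$. Taking expectations and summing over $j$ proves the claim.

The claim and the inequality $r\leq1-r$ give
\[ \Var\big(rX+(1-r)Y\big)\leq(1-r)^2(\Var X+\Var Y)\leq(1-r)^2\,\E(X-Y)^2. \]
Therefore
\begin{align*}
\Var\E(F\mid\mathcal C,b)&=\Var\big(rX+(1-r)Y\big)+r(1-r)\,\E(X-Y)^2\\
&\leq(1-r)\,\E(X-Y)^2.
\end{align*}
Let $Z=\E(F\mid\omega,b=1)-\E(F\mid\omega,b=0)$. Then $X-Y=\E(Z\mid\mathcal C)$, so
\begin{equation}\label{eq:first}
\Var\E(F\mid\mathcal C,b)\leq(1-r)\,\E Z^2=q\ \E\Var\big(\E(F\mid\omega,b)\,\big|\,\omega\big).
\end{equation}
Given $\mathcal C$ and $b$, the rest of the configuration follows the same model on the graph obtained by deleting the vertices of $\mathcal C$, and $F$ is an increasing function of it. By induction,
\begin{equation}\label{eq:second}
\E\Var(F\mid\mathcal C,b)\leq q\ \E\Var(F\mid\omega,b).
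\end{equation}
Add (\ref{eq:first}) and (\ref{eq:second}), and apply the law of total variance on both sides.
\end{proof}

\begin{corollary}\label{co:gap}
Every function $F$ of $(A,\omega)$ satisfies $\Var F\leq q\kappa\,\Dir_{A,\omega}(F)$.
\end{corollary}

\begin{proof}
By (F1) we have $\Dir_{\sigma,\omega}(F)\leq\Dir_{A,\omega}(F)$. So the statement holds for increasing $F$, by Theorem~\ref{th:var} and the definition of $\kappa$.

Let $P_t$ be the semigroup of the chain that updates each coordinate of $(A,\omega)$ at rate one. This chain is irreducible and reversible, with Dirichlet form $\Dir_{A,\omega}$. Let $\gamma$ be its spectral gap. Increasing functions span all functions on a finite poset, so some increasing $F$ has a nonzero projection $F^*$ onto the eigenspace belonging to $\gamma$. By Lemma~\ref{le:mono}, the function
\[ F^*=\lim_{t\to\infty}e^{\gamma t}(P_tF-\E F) \]
is increasing. Since $\Dir_{A,\omega}(F^*)=\gamma\Var F^*$, we conclude that $\gamma\geq1/(q\kappa)$.
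\end{proof}

\section{Mixing time upper bounds}\label{se:rapid}

In Section~\ref{se:recolour} we show that $\rho$ and $\kappa$ are polynomially related. In Section~\ref{se:add} we compare $\kappa$ for different numbers of colours, and in Section~\ref{se:one} we remove the factor $n$ when one colour is added. The proof of Theorem~\ref{th:main1} comes at the end.

\subsection{Recolouring clusters}\label{se:recolour}

The first comparison is local; see~\cite{BCPSV} for arguments of the same kind.

\begin{lemma}\label{le:joint}
Every function $F$ of $(\sigma,\omega)$ satisfies $\Var F\leq9\Lambda\rho\,\Dir_{\sigma,\omega}(F)$. In particular, $\kappa\leq9\Lambda\rho$.
\end{lemma}

\begin{proof}
Let $f=\E(F\mid\sigma)$. By (F2), $\Var F\leq\Dir_{\sigma,\omega}(F)+\rho\,\Dir_\sigma(f)$. It is enough to show that $\Dir_\sigma(f)\leq8\Lambda\,\Dir_{\sigma,\omega}(F)$.

For a vertex $v$, let $\xi_v$ record the colours of the other vertices and the states of the edges not at $v$. The function $\E(\E(F\mid\xi_v)\mid\sigma)$ does not depend on the colour of $v$. By Jensen's inequality, the term of $v$ in $\Dir_\sigma(f)$ is therefore at most $\E\Var(F\mid\xi_v)$.

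Given $\xi_v$, write $F=F(c,\eta)$, where $c$ is the colour of $v$ and $\eta$ is the set of open edges at $v$. Let $a=q^{-1}\sum_cF(c,\emptyset)$. Then
\[ \E\Var(F\mid\xi_v)\leq2\,\E\big(F(c,\eta)-F(c,\emptyset)\big)^2+2\,\E\big(F(c,\emptyset)-a\big)^2. \]
We have $\Prob(\eta=\emptyset\mid\xi_v,c)\geq1/\Lambda$. By (F3) and (F2), the first expectation on the right is at most $2\Lambda$ times the sum of the terms of $\Dir_{\sigma,\omega}(F)$ for edges at $v$. The second is at most $\Lambda\,\E[\one_{\eta=\emptyset}(F(c,\emptyset)-a)^2]$, which is $\Lambda$ times the term for $v$. Now sum over $v$, noting that each edge is counted twice.
\end{proof}

The reverse comparison uses the variance inequality. Its last step is in the spirit of Ullrich's comparison of the Swendsen--Wang and single-bond dynamics~\cite{Ull}.

\begin{proposition}\label{pr:reduce}
We have $\rho\leq\kappa+\frac12q\Lambda n\kappa^2$.
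\end{proposition}

\begin{proof}
Let $f=f(\sigma)$ and $g=\E(f\mid\omega)$. By (F1) and Corollary~\ref{co:gap},
\[ \E\Var(f\mid\omega)\leq\kappa\,\Dir_\sigma(f)\qquad\text{and}\qquad\Var g\leq q\kappa\,\Dir_\omega(g). \]
Let $e\notin\omega$. If the endpoints of $e$ lie in one cluster, then $g(\omega+e)=g(\omega)$. Otherwise $\phi(\omega+e)=\phi(\omega)(\lambda-1)/q$, and $g(\omega+e)$ is the mean of $f$ given $\omega$ and the event that $e$ is monochromatic. This event has conditional probability $1/q$, so $(g(\omega+e)-g(\omega))^2\leq q\Var(f\mid\omega)$. By (F4),
\[ \Dir_\omega(g)\leq m(\lambda-1)\,\E\Var(f\mid\omega)\leq\tfrac12\Lambda n\kappa\,\Dir_\sigma(f). \]
The result follows from $\Var f=\E\Var(f\mid\omega)+\Var g$.
\end{proof}

\subsection{Adding colours}\label{se:add}

\begin{lemma}\label{le:add}
Let $Q\geq q\geq2$ and $1<\lambda'\leq\lambda$. Then
\[ \kappa(G,\lambda',Q)\leq\frac{Q-1}{q-1}\,\max_H\kappa(H,\lambda,q), \]
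where $H$ ranges over the subgraphs of $G$. If $\lambda'=\lambda$, induced subgraphs suffice.
\end{lemma}

\begin{proof}
Write $\kappa^*$ for the maximum. Draw $(\sigma,\omega)$ from the joint measure with parameters $(\lambda',Q)$. Form $K\supseteq\omega$ by adding each other edge independently with probability $s=(\lambda'-1)/(\lambda-1)$. Thus $K=E$ when $\lambda'=\lambda$. The triple $(\sigma,\omega,K)$ has probability proportional to
\[ (\lambda-1)^{|\omega|}\,s^{|K|}(1-s)^{m-|K|}. \]

Fix a set $B$ of $q$ colours and let $U=\sigma^{-1}(B)$. Let $\sigma_B$ record the set $U$ and the colours outside $U$. Condition on $K$, on $\sigma_B$ and on the open edges outside $U$. By the display, the configuration inside $U$ then follows the joint measure with parameters $(\lambda,q)$ on the subgraph of $(V,K)$ induced by $U$. So for any $F=F(\sigma,\omega)$, (F1) gives
\begin{equation}\label{eq:block}
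\E\Var(F\mid\omega,\sigma_B)=\E\Var(F\mid\omega,\sigma_B,K)\leq\kappa^*\,\Dir_{\sigma,\omega}(F).
\end{equation}
The equality holds because $K$ and $\sigma$ are independent given $\omega$. It remains to show that the average of the left side over $B$ is at least $\frac{q-1}{Q-1}\,\E\Var(F\mid\omega)$.

Fix $\omega$, so that $F$ is a function of independent uniform colours, one for each cluster. Let $P_{B,i}$ be the orthogonal projection that averages the colour of cluster $i$ over $B$ whenever that colour lies in $B$. Conditional expectation given $\sigma_B$ is the operator $P_B=\prod_iP_{B,i}$. For a function $u$ of the colour of cluster $i$,
\[ \|u\|_2^2-\|P_{B,i}u\|_2^2=\frac1{2qQ}\sum_{c,c'\in B}(u(c)-u(c'))^2. \]
The average of this over $B$ is $\frac{q-1}{Q-1}\Var u$.

Now take the orthogonal decomposition $F=\sum_SF_S$, where $F_S$ depends only on the clusters in $S$ and has mean zero in each of them. The operator $P_B$ respects this decomposition. For nonempty $S$ and any fixed $i\in S$, we have $\|P_BF_S\|_2^2\leq\|P_{B,i}F_S\|_2^2$, and the latter has average $\big(1-\frac{q-1}{Q-1}\big)\|F_S\|_2^2$. Summing over $S$, the average of $\|F\|_2^2-\|P_BF\|_2^2$ is at least $\frac{q-1}{Q-1}\Var(F\mid\omega)$, as required.
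\end{proof}

\subsection{Adding one colour}\label{se:one}

When just one colour is added, we can condition on its colour class instead of on $\omega$. This produces a covariance term, as in the martingale method of Lu and Yau~\cite{LY}.

\begin{proposition}\label{pr:one}
Let $Q=q+1$, and suppose that $\rho(H,\lambda,q)\leq R$ for all induced subgraphs $H$ of $G$. Then
\[ \rho(G,\lambda,Q)\leq R+Q\,\kappa(G,\lambda,Q)\,\big(4Q\Lambda+2\Lambda^4R^2\big). \]
\end{proposition}

\begin{proof}
We work with $Q$ colours, of which colour $Q$ is red. A subscript $A$ on $\E$, $\Var$ or $\Cov$ denotes conditioning on the red set being $A$. Under this conditioning, the colours on $G-A$ follow the $q$-state model. Let $f=f(\sigma)$ and $g(A)=\E_Af$. By (F1) and Corollary~\ref{co:gap},
\begin{equation}\label{eq:twoscale}
\E\Var_Af\leq R\,\Dir_\sigma(f)\qquad\text{and}\qquad\Var g\leq Q\,\kappa(G,\lambda,Q)\,\Dir_A(g).
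\end{equation}
We must bound $\Dir_A(g)$.

Let $f^v(\sigma)$ be the value of $f$ after the single vertex $v$ is made red, and put
\[ W_v(\sigma)=\frac1q\sum_{c=1}^q\lambda^{n(\sigma,v,c)}\geq1. \]
Let $v\in A$. If we sample a configuration with red set $A-v$ and then make $v$ red, the result has density $W_v/\E_AW_v$ with respect to the conditional law given $A$. Hence
\[ g(A-v)-g(A)=\E_{A-v}(f-f^v)+\frac{\Cov_A(f,W_v)}{\E_AW_v}. \]
It follows from (F4) that
\begin{equation}\label{eq:grad}
\Dir_A(g)\leq2\sum_v\E(f-f^v)^2+2\,\E\sum_{v\in A}\Cov_A(f,W_v)^2.
\end{equation}
A Glauber update chooses red with probability at least $1/(Q\Lambda)$. By (F3), the first term on the right is at most $4Q\Lambda\,\Dir_\sigma(f)$.

For the second term, fix $A$, and put $a_v=\Cov_A(f,W_v)$ and $W=\sum_{v\in A}a_vW_v$. Changing the colour of a vertex $u\notin A$ within $[q]$ affects $W_v$ only if $u$ and $v$ are adjacent, and then by at most $(\lambda-1)\Lambda\leq\Lambda^2/\Delta$. The hypothesis for $G-A$ gives
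\[ \Var_AW\leq R\sum_{u\notin A}\Big(\frac{\Lambda^2}{\Delta}\sum_{v\in A:\,uv\in E}|a_v|\Big)^2\leq R\Lambda^4\sum_{v\in A}a_v^2. \]
Since $\sum_va_v^2=\Cov_A(f,W)$, the Cauchy--Schwarz inequality yields $\sum_va_v^2\leq R\Lambda^4\Var_Af$. By (\ref{eq:twoscale}), the second term in (\ref{eq:grad}) is at most $2\Lambda^4R^2\,\Dir_\sigma(f)$. Substitute these bounds into $\Var f=\E\Var_Af+\Var g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main1} and Corollary~\ref{co:threshold}]
Take $Q=q+1$ in part (ii), and $\lambda'=\lambda$ unless the hypothesis holds for all subgraphs.

Suppose first that $Q\geq\Delta\Lambda+1$. By~\cite[Proposition~2.2]{BGP}, the dynamics with parameters $(\lambda',Q)$ is within distance $\varepsilon$ of equilibrium after $(\Delta+1)n\log(n/\varepsilon)$ steps. It needs at least $(n\rho-1)\log(1/(2\varepsilon))$ steps~\cite[Theorem~12.5]{LP}. Letting $\varepsilon\to0$ gives $\rho(G,\lambda',Q)\leq\Delta+2$.

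Otherwise $Q$ is bounded in terms of $\Delta$ and $\lambda$. Lemmas~\ref{le:joint} and~\ref{le:add} give $\kappa(G,\lambda',Q)\leq9Q\Lambda R$. Proposition~\ref{pr:reduce} then gives the bound $50Q^3\Lambda^3nR^2$ in part (i), and Proposition~\ref{pr:one} gives $55Q^3\Lambda^5R^3$ in part (ii). This proves the theorem.

By the theorem and (\ref{eq:mix}), each property in the corollary passes from $q$ to $q+1$. Both hold when $q\geq\Delta\Lambda+1$, and an optimal gap implies rapid mixing. The last assertion of the corollary follows from the last assertion of the theorem.
\end{proof}

\section{Slow mixing}\label{se:slow}

We now prove Theorem~\ref{th:main2}. The \emph{cutwidth} of a graph is the least $w$ for which its vertices can be ordered so that at most $w$ edges leave each initial segment. It does not increase on passing to a subgraph, and it is the maximum of the cutwidths of the components.

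We show that subexponential mixing forces the random-cluster dynamics to reach configurations of sublinear cutwidth in subexponential time. This property is monotone in $G$, $\lambda$ and $q$, and it allows us to bound $\kappa$.

\subsection{Configurations of small cutwidth}

The first lemma is a large-deviation form of the uniqueness argument of Aizenman, Kesten and Newman~\cite{AKN}, with short paths in place of edges. For uniqueness of the giant component in percolation on expanders, see~\cite{ABS}.

\begin{lemma}\label{le:two}
Fix $\Delta$, $\lambda$, $q$ and $\delta>0$. The probability that two distinct clusters of $\omega$ are joined by at least $\delta n$ edge-disjoint paths of $G$ is $e^{-\Omega(n)}$, uniformly in $G$.
\end{lemma}

\begin{proof}
Let $L=\lceil\Delta/\delta\rceil$. A path of length at most $L$ shares an edge with a bounded number of other such paths. So all paths of $G$ of lengths $1,\ldots,L$ can be divided into $J=J(\Delta,L)$ families, each consisting of edge-disjoint paths.

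Suppose that $\omega$ has two clusters as in the statement. At most $m/L\leq\delta n/2$ of the joining paths are longer than $L$. Hence some family contains at least $\delta n/(2J)$ paths that meet both clusters. Given $\omega$, each of these is monochromatic with probability at least $q^{-L}$. So with probability at least $q^{-L}/2$, at least $N=q^{-L}\delta n/(4J)$ of them are monochromatic.

It is therefore enough to fix $\sigma$ and a family $\mathcal P$ of edge-disjoint monochromatic paths of lengths $1,\ldots,L$, and to bound the conditional probability that at least $N$ of them meet the same two distinct clusters. Given $\sigma$, the edges are independent. For a set $X$ of one or two vertices, define
\[ M(X)=\sum_P\big(\one\{\text{all edges of $P$ are open}\}-p^{|P|}\big), \]
where $|P|$ is the length of $P$, and the sum is over the paths in $\mathcal P$ that meet the cluster of some vertex of $X$.

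Reveal first the edges that lie in no path of $\mathcal P$. Then, as long as some unexamined path contains a vertex known to be joined to $X$, reveal all edges of one such path. This examines exactly the paths in the sum. Thus $M(X)$ is the final value of a martingale with at most $m$ increments, each in $[-1,1]$. By the Azuma--Hoeffding inequality, the probability that $|M(X)|\geq p^LN/3$ for some $X$ is at most
\[ 2n^2\exp\big(-p^{2L}N^2/(18m)\big)=e^{-\Omega(n)}. \]

A path that meets two distinct clusters is not entirely open. So if $N$ paths meet the distinct clusters of $x$ and $y$, then
\[ M(\{x\})+M(\{y\})-M(\{x,y\})\leq-p^LN. \]
One of these three terms has absolute value at least $p^LN/3$, and the lemma follows.
\end{proof}

For the rest of this section, $G=G_n$ is a sequence as in Theorem~\ref{th:main2} with $\rho(G,\lambda,q)=e^{o(n)}$.

\begin{lemma}\label{le:width}
There is $w=o(n)$ such that, under the random-cluster measure on $G$ with parameters $(\lambda,q)$, the graph $(V,\omega)$ has cutwidth at most $w$ with probability $e^{-o(n)}$.
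\end{lemma}

\begin{proof}
Fix $\varepsilon\in(0,1)$. Start from the partition $\{V\}$. While possible, split a part into two sets, each of size at least $\varepsilon n$, with at most $\varepsilon^2n$ edges between them. The final partition has at most $1/\varepsilon$ parts, and at most $\varepsilon n$ edges join different parts.

Fix a final part $S$. By Menger's theorem, any two disjoint subsets of $S$ of size at least $\varepsilon n$ are joined by at least $\varepsilon^2n$ edge-disjoint paths. Let $T$ be the event that two distinct clusters each have at least $\varepsilon n$ vertices in $S$. Then $\phi(T)=e^{-\Omega(n)}$ by Lemma~\ref{le:two}.

Let $D_S$ be the event that every cluster has fewer than $2\varepsilon n$ vertices in $S$. Let $F(\sigma,\omega)$ indicate that some red cluster has at least $2\varepsilon n$ vertices in $S$. For large $n$, recolouring an isolated vertex does not change $F$. Suppose that opening an edge changes $F(\sigma,\omega)$. Then $F(\sigma,\omega)=0$, but some red cluster of $\omega$ has at least $\varepsilon n$ vertices in $S$. This forces $\omega\in D_S\cup T$. Writing $x=\phi(D_S\cup T)$, we obtain $\Dir_{\sigma,\omega}(F)\leq mx$.

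Outside $D_S\cup T$, exactly one cluster has at least $2\varepsilon n$ vertices in $S$, so $\Var(F\mid\omega)=(q-1)/q^2\geq1/(2q)$. Hence $1-x\leq2q\kappa mx$. Since $\kappa=e^{o(n)}$ by Lemma~\ref{le:joint}, we get $x=e^{-o(n)}$ and so $\phi(D_S)=e^{-o(n)}$.

The events $D_S$ are decreasing and their number is bounded. By the FKG inequality, they all hold with probability $e^{-o(n)}$. When they do, deleting the edges between parts leaves open components with at most $\Delta\varepsilon n$ edges each. The cutwidth is then at most $(\Delta+1)\varepsilon n$. Finally, let $\varepsilon$ tend to zero sufficiently slowly with $n$.
\end{proof}

Fix such a $w$, increasing it if necessary so that $w\geq n^{2/3}$. Call a cluster \emph{wide} if its cutwidth exceeds $w$, and \emph{narrow} otherwise. A wide cluster has more than $w$ edges, so there are at most $k=\lfloor m/w\rfloor=O(n^{1/3})$ wide clusters. Let $D$ be the decreasing event that there is none.

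Write $x\lesssim y$ if $x\leq e^{o(n)}y$. Here $n=|V(G)|$, and the factor must be uniform over all subgraphs of $G$ and all functions considered.

\begin{lemma}\label{le:hit}
Consider the random-cluster measure with parameters $(\lambda',Q)$ on a subgraph $H$ of $G$. Every function $h(\omega)$ that vanishes on $D$ satisfies $\E h^2\lesssim\Dir_\omega(h)$.
\end{lemma}

\begin{proof}
The random-cluster dynamics resamples each edge at rate one, conditionally on the other edges. On $G$ with parameters $(\lambda,q)$, it has spectral gap at least $1/(9\Lambda\rho)$, by Lemma~\ref{le:joint} and (F1). Every state has probability at least $e^{-O(n)}$. So at some time $t=e^{o(n)}$, the chain started from $E$ has density at least $1/2$ with respect to $\phi$. By Lemma~\ref{le:width}, it is then in $D$ with probability $a=e^{-o(n)}$.

An edge is opened with probability $1-1/\lambda$ if its endpoints are joined by other open edges, and with the smaller probability $(\lambda-1)/(\lambda-1+q)$ otherwise. Neither probability increases when $(\lambda,q)$ is replaced by $(\lambda',Q)$. Using common clocks and uniform variables, the chain on $H$ stays contained in the chain on $G$, whatever its initial state. Hence it avoids $D$ up to time $t$ with probability at most $1-a$.

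Let $\gamma$ be the minimum of $\Dir_\omega(h)/\E h^2$ over nonzero $h$ vanishing on $D$. (If there is no such $h$, there is nothing to prove.) The time-$t$ transition matrix of the chain on $H$, killed on entering $D$, has largest eigenvalue $e^{-\gamma t}$ and row sums at most $1-a$. Thus $\gamma\geq a/t$.
\end{proof}

\subsection{Recolouring wide clusters}

\begin{proposition}\label{pr:wide}
We have $\kappa(H,\lambda',Q)\lesssim1$ for all subgraphs $H$ of $G$.
\end{proposition}

\begin{proof}
We use the joint measure on $H$ with parameters $(\lambda',Q)$. Fix a function $F$, and write $\Dir=\Dir_{\sigma,\omega}(F)$ and
\[ \Gamma_{v,c}=\big(F(\sigma,\omega)-F(\sigma^{v,c},\omega)\big)^2. \]
By (F2), $\E\Var(F\mid\omega)\leq\sum_{v,c}\E\,\Gamma_{v,c}$. It is enough to show that $\E\,\Gamma_{v,c}\lesssim\Dir$ for all $v$ and $c$. Let $\mathcal C_v$ be the cluster of $v$.

\medskip\noindent
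\emph{Step 1: a narrow cluster.} We use canonical paths along a cutwidth ordering, as in~\cite{BKMP}. Order the vertices of $\mathcal C_v$ so that every cut has at most $w$ open edges. For each vertex in turn, close its open edges, give it colour $c$, and reopen the edges of $\omega$ that join it to earlier vertices. This leads from $(\sigma,\omega)$ to $(\sigma^{v,c},\omega)$ in $O(n)$ moves of the types in (\ref{eq:form}).

At any moment at most $2w$ edges of $\omega$ are missing. So every state on the path has probability at least $e^{-O(w)}\,\Prob(\sigma,\omega)$. The initial state can be recovered from the current state, the missing edges and the original colour of $v$. Each state therefore lies on at most $Q\sum_{j\leq2w}\binom mj=e^{o(n)}$ of these paths. The Cauchy--Schwarz inequality along each path, with (\ref{eq:form}), gives
\begin{equation}\label{eq:narrow}
\E\big[\one\{\mathcal C_v\text{ is narrow}\}\,\Gamma_{v,c}\big]\lesssim\Dir.
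\end{equation}

\medskip\noindent
\emph{Step 2: a single wide cluster.} Let $\mathcal W_c$ be the event that all wide clusters have colour $c$. Then $\Prob(\mathcal W_c\mid\omega)\geq Q^{-k}$. Put $h_c(\omega)=\E(F\mid\omega,\mathcal W_c)$. Given $\omega$ and $\mathcal W_c$, the narrow clusters have independent uniform colours. So (F2) and (\ref{eq:narrow}) give
\begin{equation}\label{eq:close}
\E\big[\one_{\mathcal W_c}(F-h_c)^2\big]\lesssim\Dir.
\end{equation}
For $e\notin\omega$, Jensen's inequality shows that $\phi(\omega+e)\,(h_c(\omega+e)-h_c(\omega))^2$ is at most
\[ Q^k\sum_{\sigma:\,(\sigma,\omega+e)\in\mathcal W_c}\Prob(\sigma,\omega+e)\,\big(F(\sigma,\omega+e)-h_c(\omega)\big)^2. \]
Each wide cluster of $\omega$ lies in a wide cluster of $\omega+e$. Hence every $\sigma$ in this sum has $(\sigma,\omega)\in\mathcal W_c$. Also $\Prob(\sigma,\omega+e)=(\lambda'-1)\Prob(\sigma,\omega)$. Bound the square by
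\[ 2\big(F(\sigma,\omega+e)-F(\sigma,\omega)\big)^2+2\big(F(\sigma,\omega)-h_c(\omega)\big)^2, \]
and sum over $e$ and $\omega$. By (F4), (\ref{eq:form}) and (\ref{eq:close}), we find that $\Dir_\omega(h_c)\lesssim\Dir$.

For any colours $c$ and $c'$, the function $h_{c'}-h_c$ vanishes on $D$. Lemma~\ref{le:hit} now gives
\begin{equation}\label{eq:switch}
\E(h_{c'}-h_c)^2\lesssim\Dir.
\end{equation}
Suppose that $\mathcal C_v$ is the only wide cluster, and that it has colour $c'$. Then $(\sigma,\omega)\in\mathcal W_{c'}$ and $(\sigma^{v,c},\omega)\in\mathcal W_c$, and these states have equal probability. Pass from $F(\sigma,\omega)$ to $F(\sigma^{v,c},\omega)$ through the values $h_{c'}(\omega)$ and $h_c(\omega)$. Applying (\ref{eq:close}) twice and (\ref{eq:switch}) once, and summing over $c'$, we obtain
\begin{equation}\label{eq:single}
\E\big[\one\{\mathcal C_v\text{ is the only wide cluster}\}\,\Gamma_{v,c}\big]\lesssim\Dir.
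\end{equation}

\medskip\noindent
\emph{Step 3: several wide clusters.} For a set $X$ of at most $k$ vertices, let $\mathcal O_X$ be the event that $\mathcal C_v$ is wide and disjoint from $X$, while all other wide clusters meet $X$. Condition on the clusters that meet $X$, including their edges and colours. The remainder follows the joint measure on an induced subgraph of $H$. Since (\ref{eq:single}) holds uniformly over subgraphs, we may apply it there, and (F1) gives $\E[\one_{\mathcal O_X}\Gamma_{v,c}]\lesssim\Dir$.

If $\mathcal C_v$ is wide, then $\mathcal O_X$ holds for a set $X$ made of one vertex from each other wide cluster. There are at most $(n+1)^k=e^{o(n)}$ choices of $X$. Summing over them and adding (\ref{eq:narrow}) gives $\E\,\Gamma_{v,c}\lesssim\Dir$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main2}]
In part (i), (\ref{eq:mix}) gives $\rho(G_n,\lambda,q)=e^{o(n)}$. Then $\rho(H_n,\lambda',Q)=e^{o(n)}$ by Propositions~\ref{pr:wide} and~\ref{pr:reduce}, and (\ref{eq:mix}) bounds the mixing time. If the conclusion of part (ii) fails, then $\tau(G_n,\lambda,q)=e^{o(n)}$ along a subsequence. Part (i), applied to that subsequence, contradicts the hypothesis of part (ii).
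\end{proof}

\section*{Appendix}

We prove Proposition~\ref{pr:field}, with the field acting on red. For a vertex set $A$, let $e(A)$ count the edges inside $A$ and let $\partial(A)$ count the edges leaving $A$. By~\cite{Bol} there is $\alpha>0$ such that, for all large even $n$, some cubic graph on $n$ vertices has $\partial(A)\geq\alpha n$ whenever $|A|=n/2$. Choose $\lambda$, then an integer $q_0$, and then $z$, so that
\[ \lambda^{\alpha/2}\geq8,\qquad q_0-1\geq4\lambda^{9/2},\qquad z=(q_0-1)\lambda^{-3/2}. \]

Consider first any graph of maximum degree at most $3$. If $q=2$, an update chooses the non-red colour with probability at most $\lambda^3/z\leq1/4$. If $q\geq8z\lambda^3$, it chooses each colour with probability at most $1/8$, and recolouring a neighbour alters the weights of only two colours. In both cases, recolouring one neighbour moves the update distribution by at most $1/4$ in total variation. So two configurations at Hamming distance one can be coupled to have expected distance at most $1-1/(4n)$ after one step. Path coupling (see~\cite[Chapter~14]{LP}) gives mixing time $O(n\log n)$.

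Now let $q=q_0$, and let $G$ be one of the cubic graphs above. The configurations with red set $A$ have total weight $z^{|A|}\lambda^{e(A)}Z_A$, where $Z_A$ is the partition function of the zero-field $(q_0-1)$-state model on $G-A$. Sum out the vertices of $G-A$ one at a time. Each contributes a factor between $q_0-1$ and $q_0-1+3\lambda^3\leq2(q_0-1)$. Since $2e(A)=3|A|-\partial(A)$, the total weight lies between
\[ (q_0-1)^n\lambda^{-\partial(A)/2}\qquad\text{and}\qquad2^n(q_0-1)^n\lambda^{-\partial(A)/2}. \]
Summing over the at most $2^n$ sets of size $n/2$, we obtain
\[ \pi(|A|=n/2)\leq2^{-n}\min\{\pi(A=\emptyset),\ \pi(A=V)\}. \]
One of the events $|A|<n/2$ and $|A|>n/2$ has probability at most $1/2$, and the dynamics can leave it only by moving to a state with $|A|=n/2$. Its conductance is therefore at most $2^{-n}$. The bottleneck bound~\cite[Theorem~7.4]{LP} shows that the mixing time is at least $2^{n-2}$.
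\qed

\end{document}
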